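\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algorithmic,enumitem}
\setenumerate[1]{label=(\roman*)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\miss}{miss}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Reg}{Reg}

\title{Solving Win--Lose Games with Best Responses:\\
fixed-parameter tractable, but only with randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider zero-sum games with payoffs in $\{0,1\}$, arbitrary strategy sets and Littlestone dimension $d$, accessed through best-response oracles. Finitely many calls are known to suffice for an $\eps$-equilibrium, but in the known bounds the exponent of $1/\eps$ grows with the dimension. We show that it need not. A randomized algorithm finds an $\eps$-equilibrium with $C_d\,\eps^{-15}$ calls in expectation, where $C_d$ depends on $d$ alone. Randomness is necessary for this: every deterministic algorithm needs $\eps^{-d/2+O(\log d)}$ calls.

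The algorithm lets two online learners play against each other. A learner announces only the set of opposing strategies that it claims to beat, and the oracle afterwards finds a strategy that honors the claim as well as possible. In a game of bounded dimension, two claims that both promise to win cannot both be honored for long. This turns regret bounds for claims into an equilibrium of actual strategies.
\end{abstract}

\section{Introduction}

This paper asks how many best responses it takes to solve a zero-sum game whose strategies are too many to list. We study \emph{win--lose games}, that is, problems of the form
\[
\underset{p\in\Delta(X)}{\mbox{Maximize}}\ \ \min_{y\in Y}\ \E_{x\sim p}\,A(x,y),
\qquad A\colon X\times Y\to\{0,1\}.
\]
In robust optimization, $A(x,y)$ may record whether decision $x$ is feasible in scenario $y$. In adversarial training, it may record whether classifier $x$ withstands attack $y$. One can often respond optimally to a given mixture of opposing strategies without having any other handle on $X$ or $Y$. The double oracle method \cite{MGB} is the usual way to exploit such access.

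An infinite game need not have a value. Hanneke, Livni and Moran \cite{HLM} proved that a win--lose game has one if its Littlestone dimension $d$ is finite. Assos, Attias, Dagan, Daskalakis and Fishelson \cite{AADDF}, in the work closest to ours, showed that best responses suffice to approximate it. Their variant of the double oracle method stops after $2^{O(d/\eps^2)}$ iterations. They also give bounds of the form $(1/\eps)^c$, with an exponent $c$ that grows with the VC and threshold dimensions. In the other direction, the running time must be exponential in $d$ already for constant $\eps$ \cite{HK,BDGR}. Related work on online classification with an optimization oracle \cite{KS,AHR25,AHR26} concerns learners that may predict outside the class, and so does not by itself produce strategies.

These results leave open how the cost scales with the accuracy. Must the dimension appear in the exponent of $1/\eps$, or can it be confined to a constant factor? In other words, is the problem fixed-parameter tractable in $d$? We answer this for both randomized and deterministic algorithms.

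\paragraph{Contribution.}
Our results are as follows.

\emph{An exponent that is free of the dimension.} Every win--lose game of Littlestone dimension at most $d$ can be solved to accuracy $\eps$ with $C_d\,\eps^{-15}$ best responses in expectation (Theorem~\ref{thm:main}). The oracles are queried only on ordinary mixed strategies, and their tie-breaking rules are arbitrary.

\emph{Randomness is necessary.} Deterministic algorithms need $\eps^{-d/2+O(\log d)}$ best responses (Proposition~\ref{prop:lower}).

\emph{Equilibria from claims.} We reduce solving the game to two online problems in which the learners need not play strategies (Theorem~\ref{thm:play}).

\emph{An efficient learner for claims.} We solve these online problems with regret $\sqrt T(\log T)^{O_d(1)}$. The learner follows the perturbed leader in a tree with $T^{O_d(1)}$ nodes, but expands only $O_d(1)$ of them per draw, in expectation (Section~\ref{sec:learn}).

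\section{Preliminaries and motivation}

We call the elements of $X$ \emph{rows} and those of $Y$ \emph{columns}. Row $x$ \emph{beats} column $y$ if $A(x,y)=1$; otherwise $y$ beats $x$. Let $B(z)$ be the set of opposing strategies that $z$ beats. All mixed strategies have finite support. A pair $(p,q)$ is an \emph{$\eps$-equilibrium} if its duality gap
\[
\gap(p,q)=\max_x q(B(x))+\max_y p(B(y))-1
\]
is at most $\eps$. The gap is nonnegative, and two best responses determine it.

The \emph{Littlestone dimension} of a family of sets is the largest depth of a complete binary tree of membership questions in which the answers along every branch are those of some set of the family \cite{Lit}. It is at least the VC dimension. We assume that $\{B(x):x\in X\}$ and $\{B(y):y\in Y\}$ both have Littlestone dimension at most a known $d\ge1$. The notation $O_d$ hides factors that depend only on $d$.

A \emph{best-response oracle} is a fixed map that takes nonnegative weights on finitely many opposing strategies and returns a strategy beating the largest possible weight. An algorithm starts with one strategy of each player and learns of others only from the two oracles. It may evaluate $A$ on the strategies it knows. For a finite $W\subseteq Y$, put
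\[
X(W)=\{x: W\subseteq B(x)\}.
\]
One call finds a best response within $X(W)$, or shows that $X(W)$ is empty: give each column of $W$ an extra weight larger than the total weight of the query.

A \emph{ladder} of length $k$ consists of rows $x_1,\dots,x_k$ and columns $y_1,\dots,y_k$ such that, for all $i<j$, $x_j$ beats $y_i$ and $y_j$ beats $x_i$. The game has no ladder of length
\[
k=2^{d+2}.
\]
Indeed, its even-numbered rows would be $2^{d+1}$ distinct thresholds on its odd-numbered columns, and binary search would give a tree of depth $d+1$ (cf.\ \cite{ALMM}).

\subsection{The usual route}

If both players run no-regret algorithms, their average strategies form an approximate equilibrium \cite{FS}. With randomized learners this \emph{imaginary play} requires care. As Pokutta and Xu \cite{PX} point out, the guarantee of a method such as Follow the Perturbed Leader \cite{KV} covers the action it draws only if the opponent's move is independent of that draw. An opponent who reacts to the draw is called \emph{anticipatory}.

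Here there is a second difficulty. Imaginary play needs learners that output strategies, and the regret bound of the oracle-based learner of this kind in \cite{AADDF} has an exponent that tends to $1$ as the dimension grows. We will let the learners output something else.

\subsection{A motivating lower bound}

We first show that the dimension cannot be removed from the exponent deterministically. Equivalently, it cannot be removed if the game is chosen with knowledge of the algorithm's coins.

\begin{proposition}\label{prop:lower}
Let $d\ge6$ and $s=d-\lceil\log_2d\rceil$. For all sufficiently small $\eps$, every deterministic algorithm needs $\Omega_d(\eps^{1-s/2})$ best responses to find an $\eps$-equilibrium of some finite win--lose game of Littlestone dimension at most $d$.
\end{proposition}

\begin{proof}
Take $m=\lfloor(4\eps)^{-s/2}/2\rfloor$ rows and as many columns, and join each row to each column independently with probability $4\eps$. The expected number of copies of $K_{s,s}$ is at most $m^{2s}(4\eps)^{s^2}\le4^{-s}$. Some row has degree below $2\eps m$ with probability at most $me^{-\eps m/2}$, which tends to $0$ because $s\ge3$. Fix a graph in which neither happens.

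Order the strategies by the time at which they are revealed to the algorithm, with the unrevealed ones last. Let $y$ beat $x$ exactly when they are adjacent and $y$ comes after $x$. All payoffs against a strategy are determined once it is revealed. Hence each query can be answered at once by a best response of the final game. Repeated queries receive the same answer.

Consider a Littlestone tree of depth $h\ge s$ for either player, and follow the answer ``the column wins'' for $s$ steps. The $s$ strategies asked about are distinct, and they have at least $2^{h-s}$ common neighbors. Thus $h<s+\log_2s\le d$.

Suppose the algorithm outputs $(p,q)$ after seeing fewer than $\eps m$ strategies. An unrevealed row beats the whole support of $q$. Each row in the support of $p$ is beaten by more than $\eps m$ unrevealed columns, so some column $y$ has $p(B(y))>\eps$. Therefore $\gap(p,q)>\eps$.
\end{proof}

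\section{Imaginary play with claims}\label{sec:play}

A \emph{claim} of the row player is a set $f\subseteq Y$, understood as a promise to beat every column in $f$. A row honoring the promise has to be named only after the columns have appeared. We describe everything for the row player; the column player is symmetric.

Fix
\[
b=(4k)^4,\qquad \lambda=8k^2b^2,\qquad w=b^L,\qquad n=w^2,\qquad T=w,
\]
where the integer $L$ will be chosen at the end. There are $T$ rounds, each with \emph{stages} $0,\dots,w-1$. An \emph{interval of height $h$} is a set of stages of the form $\{ab^h,\dots,(a+1)b^h-1\}$. For stages $i<j$, let $h$ be the least height of an interval containing both, and put $\pi(i,j)=1/(Lwb^h)$. Then $\sum_{j>i}\pi(i,j)\le1/w$ for every $i$.

\begin{definition}
A \emph{test} is a list of $n$ columns, $w$ for each stage. Let $\hat q_i$ be the empirical distribution of the columns of stage $i$, and put
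\[
Q=\frac1w\sum_i\hat q_i,\qquad Q_j=\sum_{i<j}\pi(i,j)\,\hat q_i .
\]
Thus $\sum_jQ_j\le Q$. The \emph{payoff} of a claim $f$ on the test is
\[
u(f)=Q(f)-\lambda\sum_j\min_{x\in X}Q_j\bigl(f\setminus B(x)\bigr)\ \in\ [1-\lambda,1].
\]
\end{definition}

A claim earns what it promises and pays a fine for what cannot be honored. We write $Q^t$ and $u_t$ for round $t$, and $P^t$, $P_j$ and $u'_t$ for the corresponding objects of the column player.

\begin{assumption}[Learnability]\label{ass:learn}
The row player has a rule that maps the first $t-1$ tests to a finitely supported distribution $\mu_t$ on claims such that, for every sequence of tests,
\[
\sum_{t=1}^T\E_{f\sim\mu_t}u_t(f)\ \ge\ \max_x\sum_{t=1}^TQ^t(B(x))-\Reg .
\]
The distribution $\mu_t$ may also depend on coins drawn before round $t$, provided the inequality holds for all their values. The column player has such a rule $\mu'_t$ as well.
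\end{assumption}

\begin{algorithm}[h]
\caption{Imaginary play with claims}\label{alg:play}
\begin{algorithmic}[1]
\REQUIRE two learners satisfying Assumption~\ref{ass:learn}
\FOR{$t=1,\dots,T$}
\FOR{$j=0,\dots,w-1$ and, within each stage, $a=1,\dots,w$}
\STATE draw a fresh $f\sim\mu_t$; let $x_{j,a}$ be the oracle's response to $Q_j$ restricted to $f$
\STATE draw a fresh $g\sim\mu'_t$; let $y_{j,a}$ be the oracle's response to $P_j$ restricted to $g$
\ENDFOR
\STATE give the test $(y_{j,a})$ to the row learner and the test $(x_{j,a})$ to the column learner
\ENDFOR
\RETURN $\bar p=\frac1T\sum_tP^t$ and $\bar q=\frac1T\sum_tQ^t$
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:play}, $Q_j$ and $P_j$ belong to the tests under construction. They involve only stages before $j$, so they are available when needed.

Suppose that each of two claims covers the strategies generated by the other, and that both are always honored. Then these strategies form a ladder. This is the reason behind Harrington's symmetry lemma in stability theory (see \cite{TZ}). We need a version that tolerates errors at a price $\lambda$ independent of $w$.

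\begin{lemma}\label{lem:ladder}
Assign a row $x_j$ and a column $y_j$ to each stage $j$, and let $C,C'$ be sets of stages. Put
\[
\err=\sum_{i<j}\pi(i,j)\Bigl(\one[i\in C,\ y_i\notin B(x_j)]+\one[i\in C',\ x_i\notin B(y_j)]\Bigr).
\]
Then $(|C|+|C'|)/w\le1+w^{-1/2}+\lambda\err$.
\end{lemma}

The two payoffs therefore sum to little more than $1$ on average, which gives the next theorem. All remaining proofs are in Appendix~\ref{app}.

\begin{theorem}\label{thm:play}
Under Assumption~\ref{ass:learn}, Algorithm~\ref{alg:play} returns a pair with
\[
\E\gap(\bar p,\bar q)\le\frac{2\Reg}{T}+O_d(w^{-1/2}).
\]
\end{theorem}

\begin{remark}[Anticipation]
The test of a round reacts to the claims drawn in that round, so nothing is guaranteed about the payoffs of those claims. The proof applies Lemma~\ref{lem:ladder} to a further, independent pair of claims, which the algorithm never draws.
\end{remark}

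\section{Learning claims with a best-response oracle}\label{sec:learn}

It remains to satisfy Assumption~\ref{ass:learn} with few calls. As in \cite{BPS}, we use one expert for each possible history of mistakes. There are far too many such experts to evaluate them all.

\begin{definition}
A \emph{mistake tree} is a rooted tree that grows with the rounds. Each node $v$ has a birth time $\tau_v$, a claim $f_v$, and a nonempty class of rows $X_v=X(W_v)$. The root has birth time $0$ and class $X$. After each test $t>\tau_v$, at most $2n$ children of $v$ are born, with birth time $t$. They must have the \emph{cover property}:
\begin{quote}
if $x\in X_v$ and $u_t(f_v)<Q^t(B(x))$, then $x\in X_c$ for some child $c$ of $v$ born at time $t$.
\end{quote}
\end{definition}

\subsection{Following the perturbed leader in a tree}

Suppose the tree has depth at most $D$. For $t\ge\tau_v$, one oracle call computes
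\[
V_v(t)=\max_{x\in X_v}\sum_{\tau_v<s\le t}Q^s(B(x)).
\]
We will arrange that $V_v(t)$ approximates the best perturbed score below $v$. The noise at the parent of $v$ will be larger than the error of this approximation, so that few children have to be opened. Finding a perturbed maximum by branch and bound is also the idea of A$^*$ sampling \cite{MTM}.

Put $\Lambda=\ln\bigl(2T(2nT+1)^D\bigr)$ and $R_{D+1}=\lambda\sqrt T$. For $i=D,\dots,0$, put
\[
\sigma_i=2R_{i+1},\qquad H_i=\Lambda\sigma_i+R_{i+1},\qquad R_i=(4\Lambda+3)R_{i+1}\ \ge\ 2H_i+\lambda .
\]
A node $v$ at depth $i$ divides time into \emph{epochs}, the first starting at $\tau_v$. At time $t$ of an epoch that started at time $a$, it has the following \emph{options}:
\begin{enumerate}
\item to \emph{stay} with $f_v$, with estimate $e_\circ(t)=V_v(a)+\sum_{a<s\le t}u_s(f_v)$;
\item to move to a child $c$ with $a<\tau_c\le t$, with estimate $e_c(t)=e_\circ(\tau_c)+V_c(t)-H_i$.
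\end{enumerate}
If some estimate at time $t$ is at least $V_v(t)+H_i$, a new epoch starts at $t$ and immediately replaces the old one. These restarts keep the scores below $v$ from running far ahead of $V_v$. Epochs and estimates do not depend on the noise and are computed without recursion.

\begin{algorithm}[h]
\caption{$\textsc{Draw}(v,t)$}\label{alg:draw}
\begin{algorithmic}[1]
\REQUIRE a node $v$ at depth $i$ and a time $t\ge\tau_v$
\STATE for each option $o$, draw $Z_o\sim\mathrm{Exp}(1)$ independently and set $\tilde e_o=e_o(t)+\sigma_iZ_o$
\STATE record the pair $(\tilde e_\circ,f_v)$
\FOR{each child option $c$ with $\tilde e_c\ge\max_o\tilde e_o-\sigma_i$}
\STATE $(U,f)\leftarrow\textsc{Draw}(c,t)$; record the pair $(\tilde e_c+U-V_c(t),\,f)$
\ENDFOR
\RETURN the recorded pair with the largest first entry
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:track}
Let $\mu_t$ be the law of the claim returned by $\textsc{Draw}(\mathrm{root},t-1)$. For a mistake tree of depth at most $D$, Assumption~\ref{ass:learn} holds with $\Reg=3R_0$. A draw visits at most $e^{D+1}$ nodes in expectation, whether or not the cover property holds.
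\end{proposition}

\subsection{A tree of bounded depth}

As in \cite{AADDF,KS}, our claims are majority votes over answers of the oracle. Those works use an oracle that can prescribe both outcomes on any column. Ours can force a row to win but cannot force it to lose, and this matters when a claim promises too much. We deal with it by random sampling, in the manner of $\eps$-nets \cite{HW}.

Define the following constants, which depend only on $d$:
\[
\kappa=2d+6,\qquad \rho=16\kappa\lambda,\qquad \gamma=\frac1{4\rho},\qquad \alpha=257\rho\kappa,\qquad N=\lceil2(4/\gamma)^d\rceil .
\]
We take $n$ so large that $\ln n\ge\alpha$ and $n^{1/4}\ge\kappa\ln n$. Put $K=\lceil256\rho\kappa\ln n\rceil$ and $r=\lfloor(\ln n)/\alpha\rfloor$. Then $K/r\le2\alpha^2$, and hence $\binom Kr\le(2e\alpha^2)^r\le n$.

For a claim $f$, write $\miss(x)=f\setminus B(x)$. A row $x$ \emph{passes} a set $F$ of columns if $F\cap\miss(x)=\emptyset$, that is, if $x\in X(F\cap f)$. Let $\nu$ be a distribution on at most $n$ columns, and suppose that $\delta=\min_x\nu(\miss(x))$ lies in $(0,\gamma)$. A \emph{sieve} for $(f,\nu)$ consists of independent samples from $\nu$: there are $w$ \emph{filters} of size $\lfloor(\ln n)/(8\lambda\delta)\rfloor$ and $K$ \emph{blocks} of size $\lfloor1/(2\rho\delta)\rfloor$.

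\begin{lemma}\label{lem:sieve}
With probability at least $1-n^{-3}$ the sieve is \emph{good}, meaning that the following hold for all rows $x,x'$.
\begin{enumerate}
\item If $\nu(\miss(x))\le\lambda\delta$, then $x$ passes some filter.
\item If $x$ passes some filter, then $\nu(\miss(x))\le\rho\delta$.
\item If $\nu(\miss(x))\le\rho\delta$ and $\nu(\miss(x')\setminus\miss(x))\ge\delta/2$, then at least $r$ blocks are passed by $x$ and not by $x'$.
\end{enumerate}
\end{lemma}

Say that $W$ \emph{refutes} $f$ if there is a finitely supported distribution $\zeta$ on columns such that $\zeta(f\,\triangle\,B(x))\ge\gamma$ for every $x\in X(W)$. Enlarging $W$ preserves this, with the same $\zeta$.

Each node has a \emph{phase} $\phi\ge1$ and a list of rows $x_1,x_2,\dots$. Let $S_\phi$ be the set with $\phi=\sum_{m\in S_\phi}2^{m-1}$. The claim of the node is the set of columns beaten by more than half of the rows $x_m$, $m\in S_\phi$. On entering phase $2^{m-1}$, a node obtains $x_m\in X(W)$ from the oracle. A child inherits all data of its parent except as stated below, and children with an empty class are discarded.

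Nodes are \emph{free} or \emph{pending}. The root is free, in phase $1$, with $W=\emptyset$. A child \emph{advances} if it enters the next phase as a free node. After each test, a free node with data $(W,f)$ has the following children.
\begin{enumerate}
\item[(a)] For each column $y\notin f$ of the test, one child adds $y$ to $W$ and advances.
\item[(b)] For each $j$ with $Q_j\ne0$, let $\nu$ be $Q_j$ normalized and let $\delta=\min_{x\in X}\nu(\miss(x))$. If $\delta\ge\gamma$, one child advances with $W$ unchanged. If $0<\delta<\gamma$, draw a sieve for $(f,\nu)$. For each of its filters $F$, one pending child adds $F\cap f$ to $W$ and keeps the sieve, with all blocks marked unused.
\end{enumerate}
A pending node considers the auxiliary game $\max_\zeta\min_{x\in X(W)}\zeta(\miss(x))$, where $\zeta$ ranges over the distributions on the support of its $\nu$. Running multiplicative weights against best responses finds a $\zeta$ within $\gamma$ of optimal, deterministically and with $O(\gamma^{-2}\log n)$ calls \cite{FS}. After each test, the pending node has the following children.
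\begin{enumerate}
\item[(c)] If this $\zeta$ achieves at least $\gamma$, one child advances with $W$ unchanged.
\item[(d)] Otherwise there is one pending child for each set of $r$ unused blocks. It marks them as used and adds their columns in $f$ to $W$.
\end{enumerate}

\begin{proposition}\label{prop:tree}
This tree has depth at most $D=2^N(2\alpha^2+2)$. In each round a node has at most $2n$ children, which can be listed with $O_d(n)$ calls. If all sieves are good, the tree has the cover property.
\end{proposition}

\subsection{Solving the game}

We run Algorithm~\ref{alg:play} with Algorithm~\ref{alg:draw} as the learner of each player. A sieve is drawn when it is first needed and is then stored. We compute the gap of the output and start afresh if it exceeds $\eps$.

\begin{theorem}\label{thm:main}
For every $d$ there is a constant $C_d$ with the following property. For every $\eps\in(0,1)$, every win--lose game of Littlestone dimension at most $d$, and every pair of best-response oracles, this algorithm, with $L$ chosen from $d$ and $\eps$, returns an $\eps$-equilibrium. Its expected number of best-response calls is at most
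\[
C_d\,\eps^{-15}.
\]
\end{theorem}

We close with two comments.
\begin{enumerate}
\item A query involves at most $nT$ strategies, so the expected number of payoff evaluations is also $O_d(\eps^{-O(1)})$, with an absolute exponent.
\item Theorem~\ref{thm:main} and Proposition~\ref{prop:lower} decide fixed-parameter tractability, but not the best exponent. We have not optimized the number $15$, and our $C_d$ is triply exponential in $O(d^2)$.
\end{enumerate}

\appendix
\section{Proofs}\label{app}

\subsection{Proofs from Section~\ref{sec:play}}

\begin{proof}[Proof of Lemma~\ref{lem:ladder}]
Call an interval $I$ \emph{positive} if $|C\cap I|+|C'\cap I|>|I|$. Let $S$ be the set of stages for which all $L+1$ intervals containing them are positive. Height $0$ shows that $S\subseteq C\cap C'$. The other stages are partitioned by the maximal non-positive intervals. Hence
\[
|C|+|C'|\le w+|S| .
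\]

An interval $I$ of height $h\ge1$ has $b$ parts of height $h-1$. Call the $2k$ parts that contain the most elements of $S$ \emph{heavy}, and the others \emph{light}. Let $s_I$ be the smallest number of elements of $S$ in a heavy part.

Suppose $s_I>0$. Every heavy part is then positive, so more than half of it lies in $C$ or more than half lies in $C'$. Choose $k$ heavy parts $J_1<\dots<J_k$ for which the same alternative holds. Then
\[
|C\cap J_a|\cdot|C'\cap J_{a'}|\ge s_I\,b^{h-1}/2\qquad\text{for all }a,a'.
\]
From each $J_a$ take, independently, the column of a uniform stage of $C\cap J_a$ and the row of a uniform stage of $C'\cap J_a$. The result is never a ladder. So one of the $k(k-1)$ ladder conditions fails with probability at least $k^{-2}$. Every pair of stages for which it fails is counted in $\err$, with weight $1/(Lwb^h)$. The pairs whose smallest common interval is $I$ therefore contribute at least $s_I/(2k^2bLw)$ to $\err$.

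The light parts of $I$ contain at most $bs_I$ elements of $S$. Let $\ell(j)$ be the number of light intervals that contain stage $j$. Summing over $I$ gives
\[
\sum_{j\in S}\ell(j)\le b\sum_Is_I\le2k^2b^2Lw\err .
\]
So at most $\lambda w\err$ stages of $S$ have $\ell(j)\ge L/4$. A stage is specified by the heights at which it lies in a light part, together with one part at each height. The number of stages with $\ell(j)<L/4$ is thus at most $2^L(2k)^Lb^{L/4}=w^{1/2}$. Altogether $|S|\le w^{1/2}+\lambda w\err$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:play}]
Fix a round $t$ and condition on everything before it. For a claim $f$, let $x_j(f)$ be the oracle's response to $Q_j$ restricted to $f$. It minimizes $Q_j(f\setminus B(x))$. Define $y_j(g)$ in the same way. Let $q_i$ be the law of $y_i(g)$ for $g\sim\mu'_t$, given the stages before $i$. Given those stages, the columns of stage $i$ are $w$ independent draws from $q_i$.

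Now draw $f\sim\mu_t$ and $g\sim\mu'_t$, independently of each other and of the round. Apply Lemma~\ref{lem:ladder} to the strategies $x_j(f)$ and $y_j(g)$, with
\[
C=\{i:y_i(g)\in f\},\qquad C'=\{i:x_i(f)\in g\}.
\]
We have $\Pr[i\in C]=\E\,q_i(f)=\E\,\hat q_i(f)$, and so $\E|C|/w=\E\,Q(f)$.

Given $f$ and the whole round, the event that $i\in C$ and $y_i(g)\notin B(x_j(f))$ has probability
\[
q_i\bigl(f\setminus B(x_j(f))\bigr)\le\hat q_i\bigl(f\setminus B(x_j(f))\bigr)+\sup_x\,\bigl|(q_i-\hat q_i)(f\setminus B(x))\bigr| .
\]
For a family of sets of VC dimension at most $d$, the expected largest deviation of an empirical measure of $w$ samples is at most $c_0\sqrt{d/w}$, with $c_0$ an absolute constant \cite{DL}. Conditionally on $f$ and the stages before $i$, this applies to the family $\{f\setminus B(x):x\in X\}$. Since $\sum_{i<j}\pi(i,j)\le1$, the terms of $\err$ that involve $C$ have total expectation at most
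\[
\E\sum_j\min_xQ_j(f\setminus B(x))+c_0\sqrt{d/w}.
\]
The same statements hold for $C'$. Taking expectations in Lemma~\ref{lem:ladder} yields
\[
\E\bigl[u_t(f)+u'_t(g)\bigr]\le1+w^{-1/2}+2\lambda c_0\sqrt{d/w}.
\]
Finally, add the two regret bounds, as in \cite{FS,PX}:
\[
T\bigl(1+\gap(\bar p,\bar q)\bigr)\le\sum_t\bigl(\E_{f\sim\mu_t}u_t(f)+\E_{g\sim\mu'_t}u'_t(g)\bigr)+2\Reg .
\]
Taking expectations and dividing by $T$ finishes the proof.
\end{proof}

\subsection{Proofs from Section~\ref{sec:learn}}

\begin{proof}[Proof of Proposition~\ref{prop:track}]
An exponential variable satisfies
\begin{equation}\label{eq:exp}
\Pr[Z>z+h]\ge e^{-h}\Pr[Z>z]\qquad(z\in\mathbb R,\ h\ge0).
\end{equation}

\emph{Number of visited nodes.} At a visited node, condition on the noise of all options except $c$. By \eqref{eq:exp}, the probability that $c$ is opened is at most $e$ times the probability that $\tilde e_c$ is the largest perturbed estimate. So at most $e$ children are opened in expectation. Different nodes use independent noise, and the expected total is at most $\sum_{i\le D}e^i\le e^{D+1}$.

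\emph{Scores.} For the regret bound, fix the tests and the tree. The expected total payoff depends only on the law of the noise in each separate round. We may therefore use the same noise at all times: one variable for the stay option of each node and one for each edge. There are at most $2(2nT+1)^D$ variables. The event $G$ that all of them are at most $\Lambda$ thus has probability at least $1-1/T$.

Define recursively, without pruning,
\[
U_v(t)=\max\Bigl\{\tilde e_\circ,\ \max_c\bigl(\tilde e_c+U_c(t)-V_c(t)\bigr)\Bigr\},
\]
and call the terms of this maximum the \emph{scores} of the options. We claim that on $G$ every node $v$ at depth $i$ satisfies
\begin{equation}\label{eq:tight}
|U_v(t)-V_v(t)|\le R_i .
\end{equation}

Let $M$ be the largest estimate at $v$ at time $t$, in an epoch that started at $a$. The restart rule ensures $M\le V_v(t)+H_i$. For a lower bound, let $x$ attain $V_v(t)$. Its gain over the rounds in $(\tau_v,a]$ is at most $V_v(a)$. If $u_s(f_v)\ge Q^s(B(x))$ for all $s\in(a,t]$, then $e_\circ(t)\ge V_v(t)$.

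Otherwise let $s\in(a,t]$ be the first round in which this fails. Then $e_\circ(s)$ is at least the gain of $x$ over $(\tau_v,s]$, minus $\lambda$. By the cover property, $x\in X_c$ for a child $c$ born at time $s$. So $V_c(t)$ is at least the gain of $x$ over $(s,t]$, and $e_c(t)\ge V_v(t)-\lambda-H_i$.

In both cases $M\ge V_v(t)-\lambda-H_i$. By induction from the deepest nodes, $M-R_{i+1}\le U_v(t)\le M+H_i$. This proves \eqref{eq:tight}.

On $G$, a pruned child has score below $\max_o\tilde e_o-R_{i+1}$, by \eqref{eq:tight}. The option maximizing $\tilde e_o$ has at least that score. So on $G$ pruning does not change the result of \textsc{Draw}.

\emph{One round.} On $G$, neither a birth nor a restart increases $U_v$. A child born at time $t$ has score at most
\[
e_\circ(t)-H_i+\Lambda\sigma_i+R_{i+1}=e_\circ(t),
\]
which does not exceed the score of staying. Just before a restart, some score is at least $V_v(t)+H_i-R_{i+1}=V_v(t)+\Lambda\sigma_i$. After it, the only score is $V_v(t)+\sigma_iZ_\circ$, which is no larger.

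Unroll the recursion at time $t-1$. This writes $U_{\rm root}(t-1)=\max_v\Phi_v$, where $v$ ranges over the nodes reachable through current options, and $\Phi_v$ is the score of moving to $v$ and staying there. By the previous paragraph and induction from the deepest nodes, on $G$ we have
\begin{equation}\label{eq:step}
U_{\rm root}(t)\le\max_v\bigl(\Phi_v+u_t(f_v)\bigr).
\end{equation}

The stay noise of $v$ enters $\Phi_v$ with a coefficient at least $\sigma_D$, and it enters no other $\Phi_{v'}$. By \eqref{eq:exp}, the probability that $v$ leads by more than $\lambda$ is at least $e^{-\lambda/\sigma_D}$ times the probability that it leads; this is the argument of \cite{KV}. Call round $t$ \emph{close} if no node leads by more than $\lambda$. Summing over $v$ shows that this has probability at most $\lambda/\sigma_D=1/(2\sqrt T)$.

Let $f_t$ be the claim drawn in round $t$. On $G$ it is the claim of the leader. Payoffs lie in an interval of length $\lambda$, so \eqref{eq:step} gives
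\[
U_{\rm root}(t)-U_{\rm root}(t-1)\le u_t(f_t)+\lambda\,\one[t\text{ is close}] .
\]

\emph{Regret.} Sum over $t$ and use \eqref{eq:tight} at times $0$ and $T$. On $G$, the regret is at most $2R_0$ plus $\lambda$ times the number of close rounds. Outside $G$, it is at most $\lambda T$. Its expectation is therefore at most $2R_0+\lambda\sqrt T/2+\lambda\le3R_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sieve}]
By Sauer's lemma, the sets $B(x)$ have at most $n^{d+1}$ traces on the support of $\nu$. Let $m_1$ be the size of a filter and $m_2$ that of a block. Since $\delta<\gamma$, we have
\[
\lambda\delta\le\frac12,\qquad m_1\ge\frac{\ln n}{16\lambda\delta},\qquad m_2\ge\frac1{4\rho\delta}.
\]

(i) A row with $\nu(\miss(x))\le\lambda\delta$ passes a given filter with probability at least $e^{-2\lambda\delta m_1}\ge n^{-1/4}$. It fails all $w=n^{1/2}$ filters with probability at most $\exp(-n^{1/4})\le n^{-\kappa}$.

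(ii) A row with $\nu(\miss(x))>\rho\delta$ passes a given filter with probability at most $e^{-\rho\delta m_1}\le n^{-\kappa}$.

(iii) The row $x$ passes a given block with probability at least $1-m_2\rho\delta\ge1/2$. Given this, $x'$ fails it with probability at least $1-e^{-m_2\delta/2}\ge1/(16\rho)$. The number of blocks passed by $x$ and not by $x'$ is binomial, with mean at least $K/(32\rho)\ge8\kappa\ln n$. By Chernoff's bound it is below $4\kappa\ln n$ with probability at most $n^{-\kappa}$, and $4\kappa\ln n\ge r$.

In each part there are at most $n^{2d+2}$ events to exclude. The total probability is at most $3n^{2d+2-\kappa}\le n^{-3}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
\emph{Size.} In each round a free node has at most $n+w^2=2n$ children, and a pending node has at most $\binom Kr\le n$. Each child needs $O(1)$ calls, to test its class for emptiness and to obtain a new row. The values $\delta$ need $w$ calls, and the auxiliary game needs $O_d(\log n)$.

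\emph{Depth.} A child advances only if its set $W$ refutes the claim of its parent. The witness is the point mass at $y$ in (a), the distribution $\nu$ in (b), and $\zeta$ in (c). Suppose a branch obtains rows $x_1,\dots,x_N$. Phase $2^{m-1}$ comes after all phases $\phi$ with $S_\phi\subseteq\{1,\dots,m-1\}$. So for each nonempty $S\subseteq\{1,\dots,N-1\}$, with majority claim $f_S$, there is a distribution $\zeta_S$ such that
\begin{equation}\label{eq:far}
\zeta_S\bigl(f_S\,\triangle\,B(x_m)\bigr)\ge\gamma\qquad\text{for all }m>\max S .
\end{equation}

We extract a nearly unanimous set of rows, following \cite{MS}. Start with $J=\{1,\dots,N\}$. Each column splits $J$ into the rows that beat it and the rest. While some column splits $J$ into two parts of size at least $\gamma|J|/4$ each, replace $J$ by a part whose rows have smaller Littlestone dimension. Such a part exists by the definition of the dimension. The process stops within $d$ steps, with $|J|\ge(\gamma/4)^dN\ge2$. At that point, on every column, fewer than $\gamma|J|/4$ members of $J$ disagree with the majority of $J$.

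Let $S$ consist of the first $\lceil|J|/2\rceil$ members of $J$. As $\gamma|J|/4<|S|/2$, the claim $f_S$ agrees with the majority of $J$ on every column. At least $|J|/3$ members of $J$ come after $S$. By \eqref{eq:far} and averaging over $\zeta_S$, on some column at least $\gamma|J|/3$ of them disagree with $f_S$. This is a contradiction.

A branch therefore has fewer than $2^N$ phases. A phase contains at most one filter step, $K/r\le2\alpha^2$ block steps, and one advancing step. This gives the bound $D$.

\emph{Cover property at a free node.} Let $x\in X(W)$ and $u(f)<Q(B(x))$. If $x$ beats a column of the test outside $f$, then $x$ belongs to a child of type (a). Otherwise $Q(f)-Q(B(x))=Q(\miss(x))$, and hence
\[
\sum_jQ_j(\miss(x))\le Q(\miss(x))<\lambda\sum_j\min_{x'}Q_j(\miss(x')).
\]
For some $j$ we thus have $\nu(\miss(x))<\lambda\delta$, and in particular $\delta>0$. If $\delta\ge\gamma$, the corresponding child has the same class as its parent. If $\delta<\gamma$, then $x$ passes a filter by Lemma~\ref{lem:sieve}(i) and belongs to the child of that filter.

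\emph{Cover property at a pending node.} In case (c) the class is unchanged. In case (d) the auxiliary game has value below $2\gamma$. It suffices to show that every $x\in X(W)$ passes at least $r$ unused blocks.

Suppose some $x\in X(W)$ does not. It passes a filter, so $\nu(\miss(x))\le\rho\delta$ by Lemma~\ref{lem:sieve}(ii). Take any $x'\in X(W)$. It passes all used blocks, so fewer than $r$ blocks are passed by $x$ and not by $x'$. Lemma~\ref{lem:sieve}(iii) gives $\nu(\miss(x')\setminus\miss(x))<\delta/2$. Since $\nu(\miss(x'))\ge\delta$, we obtain
\[
\nu\bigl(\miss(x')\bigm|\miss(x)\bigr)\ge\frac{\delta/2}{\rho\delta}=2\gamma .
\]
Thus $\nu$ conditioned on $\miss(x)$ achieves $2\gamma$ in the auxiliary game, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Cost of one run.} A run of Algorithm~\ref{alg:play} makes $2nT=2w^3$ draws. Each visits $O_d(1)$ nodes in expectation, by Propositions~\ref{prop:track} and~\ref{prop:tree}. At a visited node $v$ we list at most $2nT$ children. We compute $V_v$, $u(f_v)$ and all the $V_c$ at each of at most $T$ times, and these determine the epochs and the estimates. This takes $O_d(nT^2)=O_d(w^4)$ calls and at most $Tw=w^2$ sieves.

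In expectation, a run thus makes $O_d(w^7)$ calls and draws $O_d(w^5)$ sieves. These bounds hold whether or not the sieves are good.

\emph{An idealized run.} Suppose that each sieve is drawn conditionally on being good, and that the sieves of all nodes for test $t$ are drawn at the end of round $t$. By Propositions~\ref{prop:tree} and~\ref{prop:track}, Assumption~\ref{ass:learn} then holds with
\[
\Reg=3\lambda(4\Lambda+3)^{D+1}\sqrt T .
\]
Since $\Lambda=O_d(\log w)$, Theorem~\ref{thm:play} gives
\[
\E\gap(\bar p,\bar q)=O_d\bigl(w^{-1/2}\log^{D+1}w\bigr)=O_d\bigl(w^{-7/15}\bigr).
\]

\emph{The actual run.} A sieve has no influence on the run until it is first used, and it is used only after the sieves that led to its node. So in the idealized run, too, each sieve may be drawn at first use. Couple the two runs step by step. By Lemma~\ref{lem:sieve}, they can be made to agree on each new sieve with probability at least $1-n^{-3}$. They therefore differ with probability $O_d(w^5n^{-3})=O_d(1/w)$.

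\emph{Choice of $w$.} We can choose a power $w=O_d(\eps^{-15/7})$ of $b$ such that the size conditions on $n$ hold, the idealized expected gap is at most $\eps/4$, and the two runs differ with probability at most $1/4$. The gap is nonnegative, so by Markov's inequality an actual run returns an $\eps$-equilibrium with probability at least $1/2$. Two further calls check whether it did. Runs are independent, and the expected total number of calls is $O_d(w^7)=O_d(\eps^{-15})$.
\end{proof}

\end{document}
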